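# Coiling of a principal curve of given length within a Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract** – A principal curve of length $\ell$ minimizes the mean squared distance to the data among curves of that length. Several methods have been designed to select $\ell$. We ask which curve is obtained when the selection is correct. For points drawn uniformly on a smooth bent curve and observed with small Gaussian noise, we prove that the principal curve having the true length cuts the bends and stores the length thus saved in a fine coil. In dimension at least three, the coil is locally a circular helix. In the plane, it is a wave made of parabolic arcs. We compute its radius, its pitch and its cost, with exact constants, for a range of lengths containing the true one. The main tool is a stability version of the Hotelling–Naiman tube inequality.

**Index terms** – Principal curves, length constraint, volume of tubes, helix.

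**AMS 2020 Mathematics Subject Classification:** 62G05, 49Q10, 53A04.

## 1 Introduction

Principal curves were introduced by Hastie and Stuetzle [9] to summarize a distribution in $\mathbb R^d$ by a one-dimensional object. We use the definition of Kégl, Krzyżak, Linder and Zeger [12], in which one minimizes
$$\Delta(\mathbf f)=\mathbb E\Big[\min_t\|\mathbf X-\mathbf f(t)\|^2\Big]$$
under a length constraint. Here $\|\cdot\|$ is the usual Euclidean norm.

Fischer [8] considers observations with Gaussian noise of level $\sigma$, and classes of curves with length $\ell$ and fixed endpoints $F$ and $G$. She selects $\ell$ by penalization (see also Biau and Fischer [2]), and proposes to study next the case of points spread uniformly along a curve. In that case there is a true curve $\mathbf g$, with a true length $L$. Suppose that the selection is perfect, so that $\ell=L$. What does the principal curve look like?

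One would expect a slightly deformed copy of $\mathbf g$. We show instead that, for $d\ge3$ and $\sigma\to0$, every minimizer winds around the shorter curve $\mathbf g+\frac{\sigma^2}2\mathbf g''$. Along most of its length it is close to a circular helix with
$$\text{radius}\sim2\bar\kappa^2\sigma^3\sqrt{\ln(1/\sigma)},\qquad \text{pitch}\sim4\pi\bar\kappa\,\sigma^2\sqrt{\ln(1/\sigma)},\tag{1}$$
where $\bar\kappa^2>0$ is the mean squared curvature of $\mathbf g$. In particular, its total turn tends to infinity.

Earlier work on minimizers concerns mainly their regularity and injectivity (Lu and Slepčev [14], Delattre and Fischer [3]) and their consistency in Hausdorff distance (Delattre and Fischer [4]). Duchamp and Stuetzle [5, 6] showed that self-consistent planar curves are saddle points of $\Delta$, and found oscillating examples.

The closest result is due to Kirov and Slepčev [13, Example 3.4]. For planar Gaussian noise around a line carrying mass $m$ per unit length, they prove that the line is linearly unstable when the price of length is below $2m\sigma^2$. This predicts the linear term of our expansion (4). However, their second variation favours arbitrarily high frequencies, so it determines neither a wavelength nor a shape. We obtain both, for global minimizers among all rectifiable curves. Helices have also been observed numerically in the packing of thick tubes (Maritan, Micheletti, Trovato and Banavar [15]). In our problem no thickness is imposed: it is produced by the Gaussian tail.

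Section 2 presents five lemmas and the main theorem. Section 3 applies the theorem to the true length, to a segment and to empirical curves. All proofs are in Section 4.

## 2 Shape of the optimal curves

Let $d\ge2$ and let $\mathbf g:[0,L]\to\mathbb R^d$ be an injective $C^\infty$ unit-speed curve from $F$ to $G$. We assume that $\mathbf g''=0$ near $0$ and near $L$, which avoids a boundary layer at the fixed endpoints. The model is
$$\mathbf X=\mathbf g(\Theta)+\sigma\boldsymbol\xi,$$
where $\Theta$ is uniform on $[0,L]$ and $\boldsymbol\xi$ is an independent standard Gaussian vector.

Let $\mathcal F_\ell$ be the set of all curves of length $\ell$ from $F$ to $G$, parameterized by arc length. The minimum of $\Delta$ on $\mathcal F_\ell$ is attained. Indeed, the Arzelà–Ascoli theorem gives a minimizer of length at most $\ell$, which can be lengthened by retracing.

The curve $\mathbf g_\sigma=\mathbf g+\frac{\sigma^2}2\mathbf g''$ joins $F$ to $G$ and has length
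$$L_\sigma=L\Big(1-\frac{\bar\kappa^2\sigma^2}2+O(\sigma^4)\Big),\qquad \bar\kappa^2=\frac1L\int_0^L\|\mathbf g''\|^2.$$
We write $\ell=(1+\varepsilon)L_\sigma$ with $\varepsilon>0$. All limits are taken in the regime
$$\sigma\to0,\qquad\varepsilon\to0,\qquad\sigma^2=O(\varepsilon).\tag{2}$$
Set
$$R=\sqrt{2\ln(1/\varepsilon)},\qquad a=R\sqrt{2\varepsilon},\qquad b=2\varepsilon R.$$
Then $b/a=\sqrt{2\varepsilon}$ and $a^2/b=R$. Moreover $a\to0$, $\sigma R\to0$, $\varepsilon=o(b)$ and $b^2+\sigma b=o(\varepsilon)$. The constants $c,C$ may depend on $\mathbf g$, $d$ and the constant in (2).

The first step is geometric. Let $\rho_{\mathbf f}$ be the distance to the range of $\mathbf f$, and $\omega_j$ the volume of the unit ball of $\mathbb R^j$. We define the *overlap* at radius $r$ of a curve of length $\ell$ by
$$\mathcal O_r(\mathbf f)=\ell-\frac{\operatorname{vol}\{\rho_{\mathbf f}<r\}-\omega_dr^d}{\omega_{d-1}r^{d-1}}.$$

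**Lemma 2.1.** *Let $\mathbf f$ be a unit-speed curve of length $\ell$, and let $r>0$.*

*(i) We have $0\le\mathcal O_r\le\ell$. If $\{t:\|\mathbf x-\mathbf f(t)\|<r\}$ is an interval for every $\mathbf x$, then $\mathcal O_r=0$.*

*(ii) The time spent by $\mathbf f$ in a union of $m$ unit balls is at most $\mathcal O_r+C_rm$.*

*(iii) For $\eta\in(0,1)$, there is a function $e\geq0$ with $\int_0^\ell e^2\le C_\eta\mathcal O_r$ such that, for almost every $t$ and all $s$, the chord $\mathbf v=\operatorname{sign}(t-s)(\mathbf f(t)-\mathbf f(s))$ satisfies*
$$\operatorname{dist}\big(\mathbf v,\mathbb R_+\mathbf f'(t)\big)\le\frac{\|\mathbf v\|^2}{2(1-\eta)r}+\|\mathbf v\|\,e(t).$$
*The constant $C_\eta$ depends only on $\eta$ and $d$.*

Part (i) goes back to Hotelling [10] and Naiman [16]. Part (iii) says that a curve with small overlap nearly satisfies Federer's criterion [7, Theorem 4.18] for having reach $r$.

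*In Lemmas 2.2–2.4 and Sections 4.2–4.6, $\sigma$ is the unit of length.* We keep the letters $\mathbf X,\mathbf f,\ell,F,G,\Delta$ for the rescaled objects.

Let $\boldsymbol\gamma:[0,\Lambda]\to\mathbb R^d$ be the arc-length parameterization of $\mathbf g_\sigma/\sigma$, so that $\Lambda=L_\sigma/\sigma$ and $\ell=(1+\varepsilon)\Lambda$. Write $\rho_0=\rho_{\boldsymbol\gamma}$. To define coordinates, prolong $\boldsymbol\gamma$ along its end tangents. Let $T=\boldsymbol\gamma'$, and let $N(z):\mathbb R^{d-1}\to T(z)^\perp$ be a parallel orthonormal frame:
$$T'=N\mathbf k,\qquad N'y=-\langle\mathbf k,y\rangle T,\qquad\|\mathbf k\|+\|\mathbf k'\|\le C\sigma.$$
By the tubular neighbourhood theorem, points with $\rho_0<c/\sigma$ have coordinates $(z,y)$ given by $\mathbf x=\boldsymbol\gamma(z)+N(z)y$. The volume element is $(1-\langle\mathbf k,y\rangle)\,dz\,dy$. Also, the intersection of $\boldsymbol\gamma([0,\Lambda])$ with any ball of radius at most $c/\sigma$ is connected. The points with $z\notin[0,\Lambda]$ form two *caps*.

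Let $\mathcal U=\{\rho_0\le\ln(1/\sigma)\}$. Put $w=\mathbb P(z-\Lambda\le\xi_1\le z)$ on $\mathcal U$ outside the caps, and $w=1$ elsewhere. Thus $1/3\le w\le1$. For $\mathbf f\in\mathcal F_\ell$, set
$$\Phi=\frac{\rho_0^2-\rho_{\mathbf f}^2}2,\qquad\nu(d\mathbf x)=\frac{e^{-\rho_0^2/2}}{(2\pi)^{(d-1)/2}}\,d\mathbf x,\qquad\psi(u)=e^u-1-u.$$
We shall compare the normalized criterion
$$\mathcal D=\frac\Lambda2\big(\Delta(\mathbf f)-\Delta(\boldsymbol\gamma)+2\varepsilon\big)$$
with the two nonnegative quantities
$$\mathcal O=\frac{\omega_{d-1}}{(2\pi)^{(d-1)/2}}\int_0^\infty\mathcal O_r\,r^de^{-r^2/2}dr,\qquad\mathcal K=\int w\,\psi(\Phi)\,d\nu.$$
The first is an average of the overlaps. The second measures how far $\mathbf f$ is from $\boldsymbol\gamma$.

**Lemma 2.2.** *Uniformly over $\mathbf f\in\mathcal F_\ell$,*
$$\mathcal D\ge\mathcal O+(1+o(1))\mathcal K+o(\Lambda b^2).$$
*Equality holds if $\Phi=0$ at all points of $\mathcal U$ within distance $\sigma^{-1/2}$ of $F$ or $G$.*

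We now introduce the limiting profiles. For $d\ge3$, let $\mathcal P_d$ be the set of functions
$$\tau\mapsto u\cos\tau+v\sin\tau,\qquad u,v\in\mathbb R^{d-1}\text{ orthonormal}.$$
Let $\mathcal P_2$ be the set of translates of the quadratic Euler spline $W$, defined by
$$W(\tau)=\frac{3-\tau^2}2\quad\text{for }|\tau|\le\sqrt3,\qquad W(\tau+2\sqrt3)=-W(\tau).$$
Every $P\in\mathcal P_d$ satisfies $\|P''\|=1$ almost everywhere. Over a period, $\|P'\|^2$ has mean $1$ and $\|P\|^2$ has mean $c_d$, where
$$c_2=6/5,\qquad c_d=1\quad(d\ge3).$$

**Lemma 2.3.** *We have $\min_{\mathcal F_\ell}\mathcal D\le(c_d/2+o(1))\Lambda b^2$.*

For the converse, we magnify a good curve around a random point, in the spirit of Alberti and Müller [1].

**Lemma 2.4.** *Consider curves $\mathbf f\in\mathcal F_\ell$ with $\mathcal O+\mathcal K=O(\Lambda b^2)$. They stay within distance $o(1/\sigma)$ of $\boldsymbol\gamma$, and their coordinates $(z(t),h(t))$ satisfy $\int_0^\ell|z'-1|=o(\ell)$.*

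*Extend $h$ periodically and let $t_0$ be uniform on $[0,\ell]$. Every sequence of such curves has a subsequence along which $\tau\mapsto h(t_0+a\tau)/b$ converges in law, for the locally uniform topology, to a stationary process $H$ such that*
$$H'\text{ is 1-Lipschitz},\qquad\mathbb E\|H'(0)\|^2=1.\tag{3}$$
*Along this subsequence, $\mathbb E\|H(0)\|^2\le\liminf2\mathcal K/(\Lambda b^2)$.*

It remains to solve an extremal problem of Landau–Kolmogorov type.

**Lemma 2.5.** *A stationary process in $\mathbb R^{d-1}$ satisfying (3) has $\mathbb E\|H(0)\|^2\ge c_d$. If equality holds, then $H\in\mathcal P_d$ almost surely.*

We can now state the main result, in the original units. The turn of a unit-speed curve is understood as the total variation of its derivative.

**Theorem 2.1.** *In the regime (2),*
$$\min_{\mathcal F_\ell}\Delta=\Delta(\mathbf g_\sigma)-2\sigma^2\varepsilon+(8c_d+o(1))\,\sigma^2\varepsilon^2\ln\frac1\varepsilon.\tag{4}$$
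*Let $\mathbf f\in\mathcal F_\ell$ attain this minimum up to $o(\sigma^2\varepsilon^2\ln(1/\varepsilon))$. Denote by $z(t)$ and $h(t)$ its abscissa along $\mathbf g_\sigma$ and its normal offset.*

*(i) Fix $M,\delta>0$. For every $t\in[0,\ell]$ outside a set of measure $o(1)$, there is $P\in\mathcal P_d$ such that, for all $|\tau|\le M$,*
$$\Big\|\frac{h(t+\sigma a\tau)}{\sigma b}-P(\tau)\Big\|+\Big|\frac{z(t+\sigma a\tau)-z(t)}{\sigma a}-\tau\Big|\le\delta.$$

*(ii) The turn of $\mathbf f$ is at least $(1-o(1))L/(\sigma R)$.*

Some remarks may help to interpret this statement.

By Lemma 2.2, the curve should use its excess length while staying close to $\mathbf g_\sigma$ and avoiding overlap. A tighter coil is closer to $\mathbf g_\sigma$, but creates overlap at smaller radii. The two costs balance when the radius of curvature is $\sigma R$. The shape is therefore governed by the observations farthest from the curve, which make up a fraction $\varepsilon^{1+o(1)}$ of the data.

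For the same excess length and curvature, a planar wave has a mean squared offset at least $6/5$ times that of the helix. Hence, for $d\ge3$, the principal curve is not planar even when $\mathbf g$ is.

Finally, statement (i) is local. It does not assert that the phase or the handedness of the helix is preserved over long distances.

## 3 Examples

We begin with the question of the Introduction. If $\ell=L$ and $\bar\kappa>0$, then $\varepsilon\sim\bar\kappa^2\sigma^2/2$ and $R\sim2\sqrt{\ln(1/\sigma)}$. Substitution in Theorem 2.1 gives the following.

**Corollary 3.1.** *Suppose that $\mathbf g$ is not a segment, and let $\mathbf f$ minimize $\Delta$ over $\mathcal F_L$. In the sense of Theorem 2.1 (i), $\mathbf f$ is a helix with the dimensions (1) if $d\ge3$. If $d=2$, it is a parabolic wave with*
$$\text{amplitude}\sim3\bar\kappa^2\sigma^3\sqrt{\ln(1/\sigma)},\qquad\text{period}\sim8\sqrt3\,\bar\kappa\,\sigma^2\sqrt{\ln(1/\sigma)}.$$
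*In both cases, its turn is at least $(1-o(1))L/\big(2\sigma\sqrt{\ln(1/\sigma)}\big)$.*

The coil has the same dimensions along the straight parts of $\mathbf g$ as in its bends. Note also that these minimizers eventually leave every class of curves with bounded turn, such as those of Sandilya and Kulkarni [17].

Next, let $\mathbf g$ be the segment $[F,G]$. By [8, Lemma 2.1], the curves of $\mathcal F_\ell$ lie in an ellipsoid of width $\lambda=\sqrt{\ell^2-L^2}$. Condition (2) means that $\lambda\to0$ and $\sigma=O(\lambda)$. For $d\geq3$, the helix then has
$$\text{radius}\sim2\sigma(\lambda/L)^2\sqrt{\ln(L/\lambda)},\qquad\text{pitch}\sim4\pi\sigma(\lambda/L)\sqrt{\ln(L/\lambda)}.$$
It is thus much thinner than the ellipsoid.

Lastly, the phenomenon persists for the estimator. Let $\Delta_n$ be the empirical version of $\Delta$, based on $n$ independent copies of $\mathbf X$.

**Corollary 3.2.** *Assume (2) and $n\ge(\sigma\varepsilon)^{-4}$. With probability tending to one, conclusions (i) and (ii) of Theorem 2.1 hold for all minimizers of $\Delta_n$ over $\mathcal F_\ell$.*

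We have not tried to optimize this sample size.

## 4 Proofs

A quantity is called *negligible* if it is $O(\sigma^j)$ for every $j$. Since $\Lambda b^2\ge c\sigma^3$, such terms can always be discarded.

### 4.1 Proof of Lemma 2.1

We count entries into balls, following the upcrossing argument of Johnstone and Siegmund [11]. The Lipschitz map $(t,\mathbf u)\mapsto\mathbf f(t)+r\mathbf u$ on $[0,\ell]\times S^{d-1}$ has Jacobian $r^{d-1}|\langle\mathbf f'(t),\mathbf u\rangle|$. Call $(t,\mathbf u)$ an *entry* if $\langle\mathbf f'(t),\mathbf u\rangle>0$. Call it *redundant* if $\|\mathbf f(t)+r\mathbf u-\mathbf f(s)\|<r$ for some $s<t$.

By the area formula, for almost every $\mathbf x$ the Jacobian exists and is nonzero at all preimages of $\mathbf x$. Such a point is the image of exactly one non-redundant entry if $\rho_{\mathbf f}(\mathbf x)<r<\|\mathbf x-\mathbf f(0)\|$, and of none otherwise. Since $\int_{S^{d-1}}\langle\mathbf f'(t),\mathbf u\rangle_+d\mathbf u=\omega_{d-1}$, the area formula gives
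$$\mathcal O_r=\frac1{\omega_{d-1}}\int_0^\ell I(t)\,dt,\qquad I(t)=\int_{S^{d-1}}\langle\mathbf f'(t),\mathbf u\rangle_+\mathbf 1_{\{(t,\mathbf u)\text{ redundant}\}}\,d\mathbf u.$$
This proves (i), because the interval condition excludes redundant entries.

For (ii), let $A$ be the set of times in question. The Jacobian has integral $\omega_{d-1}r^{d-1}|A|$ over the entries with $t\in A$. The redundant ones contribute at most $\omega_{d-1}r^{d-1}\mathcal O_r$, and the others at most $m\omega_d(r+1)^d$.

For (iii), take $s<t$ with $\mathbf v\ne0$. Put $\mathbf n=\mathbf v/\|\mathbf v\|$ and $\beta=\operatorname{dist}(\mathbf n,\mathbb R_+\mathbf f'(t))$. There is nothing to prove unless $(1-\eta)\beta>\|\mathbf v\|/(2r)$. In that case, every $\mathbf u$ with
$$\langle\mathbf u,\mathbf n\rangle<-(1-\eta)\beta\tag{5}$$
satisfies $\|\mathbf v+r\mathbf u\|<r$, so that $(t,\mathbf u)$ is redundant. We claim that $I(t)\ge c_\eta\beta^2$.

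Suppose first that $\langle\mathbf n,\mathbf f'(t)\rangle\ge0$. Write $\mathbf n=\sqrt{1-\beta^2}\,\mathbf f'(t)-\beta\mathbf m$, where $\mathbf m$ is a unit vector orthogonal to $\mathbf f'(t)$. Then (5) holds on the set
$$\big\{\mathbf u:\ \langle\mathbf u,\mathbf m\rangle\ge1-\eta/2,\quad\eta\beta/4<\langle\mathbf u,\mathbf f'(t)\rangle<\eta\beta/2\big\},$$
whose measure is at least $c_\eta\beta$. The claim follows.

If $\langle\mathbf n,\mathbf f'(t)\rangle<0$, then $\beta=1$. Now (5) describes a spherical cap of fixed size, centred in the hemisphere of entries, so $I(t)\ge c_\eta$.

Thus $\beta\le\sqrt{I(t)/c_\eta}$. The case $s>t$ follows by reversing the curve, which does not change $\mathcal O_r$. We take for $e$ the larger of the two resulting bounds. □

### 4.2 Proof of Lemma 2.2

Since $\mathbf f$ contains $F$ and $G$, we have $\Phi\ge0$ on the caps. If $\mathbf f$ passes through the point $(z,h)$ with $z\in[0,\Lambda]$, then $\rho_{\mathbf f}(z,y)\le\|y-h\|$, that is,
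$$\Phi(z,y)\ge\langle y,h\rangle-\|h\|^2/2.\tag{6}$$
We need two auxiliary lemmas. Let $p$ be the density of $\mathbf X$, and identify $\nu$ with its density.

**Lemma 4.1.** *On $\mathcal U$, we have $\Lambda p\le\nu$ in the caps, and $\Lambda p=\big(1+O(\sigma^2(1+\rho_0^2))\big)w\nu$ outside them.*

*Proof of Lemma 4.1.* Let $\mathbf q(s)=\mathbf g(\sigma s)/\sigma$. Then $\|\mathbf q^{(j)}\|\le C_j\sigma^{j-1}$, the curve $\boldsymbol\gamma$ is a reparameterization of $\mathbf q+\mathbf q''/2$, and
$$\Lambda p(\mathbf x)=(1+O(\sigma^2))(2\pi)^{-d/2}\int_0^{L/\sigma}e^{-\|\mathbf x-\mathbf q(s)\|^2/2}ds.$$
If $\mathbf x$ is within $\sigma^{-1/2}$ of an endpoint, we may replace $\mathbf q$ by a half-line, with an error $O(e^{-c/\sigma^2})$. The integral is then explicit. Both assertions follow, using $\mathbb P(\xi_1\le z)\le\frac12e^{-z^2/2}$ for $z\le0$.

Otherwise, write $\mathbf x=\mathbf q(s_0)+\mathbf y$, where $\mathbf q(s_0)$ is the nearest point of $\mathbf q$, and put $K=\mathbf q''(s_0)$. We have
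$$\|\mathbf x-\mathbf q(s_0+s)\|^2=\|\mathbf y\|^2+s^2(1-\langle K,\mathbf y\rangle)+O\big(\sigma^2(\|\mathbf y\||s|^3+s^4)\big).$$
The range $|s|>\ln^2(1/\sigma)$ has a negligible relative contribution, because $\|\mathbf q(s_0+s)-\mathbf q(s_0)\|\ge c|s|$. Hence
$$\Lambda p(\mathbf x)=\frac{e^{-\|\mathbf y\|^2/2}}{(2\pi)^{(d-1)/2}}\Big(1+\tfrac12\langle K,\mathbf y\rangle+O\big(\sigma^2(1+\|\mathbf y\|^2)\big)\Big).$$
The function $s\mapsto\|\mathbf x-\mathbf q(s)-\mathbf q''(s)/2\|^2$ has derivative $O(\sigma^2(1+\|\mathbf y\|))$ at $s_0$. Its second derivative is at least $1$ for $|s-s_0|\le\ln^2(1/\sigma)$, where its minimum lies. Therefore $\rho_0^2=\|\mathbf y\|^2-\langle K,\mathbf y\rangle+O(\sigma^2)$, and $\nu$ has the same expansion as $\Lambda p$. Finally, $1-w$ is negligible at $\mathbf x$. □

**Lemma 4.2.** *For $\delta\in(0,1]$, the points of $\mathbf f$ with $\rho_0\ge\delta$ can be covered by at most $C_\delta\mathcal K$ unit balls. In particular, $\max_t\rho_0(\mathbf f(t))\le1+C\mathcal K$.*

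*Proof of Lemma 4.2.* On the ball of radius $\delta/4$ around such a point, $\Phi\ge\delta^2/4$. There, $\psi(\Phi)\nu\ge c_\delta e^\Phi\nu\ge c'_\delta$. Each such ball thus contributes a fixed amount to $\mathcal K$, and it suffices to take a maximal $1$-separated family of points. The last assertion follows from the case $\delta=1$ and the continuity of $\mathbf f$. □

We return to Lemma 2.2. By definition, $\mathcal D=\varepsilon\Lambda-\Lambda\int\Phi p$. As $|\Phi|\le\|\mathbf x-F\|^2/2$, the complement of $\mathcal U$ contributes negligibly to $\Lambda\int\Phi p$ and to $\int\Phi\,d\nu$.

The convex conjugate of $\psi$ is $(1+s)\ln(1+s)-s\le s^2$. Hence $s|u|\le\psi(u)+s^2$ for $0\le s\le1$. Taking $s=CR\sigma^2(1+\rho_0^2)$, we get
$$\int_{\mathcal U}C\sigma^2(1+\rho_0^2)|\Phi|\,w\,d\nu\le\frac{\mathcal K}R+C'R\sigma^4\Lambda=o(\mathcal K)+o(\Lambda b^2).$$
Together with Lemma 4.1 and the sign of $\Phi$ on the caps, this yields
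$$\Lambda\int\Phi p\le\int w\Phi\,d\nu+o(\mathcal K)+o(\Lambda b^2).\tag{7}$$
Next,
$$\int w\Phi\,d\nu=\int(e^\Phi-1)\,d\nu-\mathcal K-\mathcal E,\qquad\mathcal E=\int(1-w)(e^\Phi-1)\,d\nu.\tag{8}$$
The identity $\int e^{-\rho_{\mathbf f}^2/2}=\int_0^\infty re^{-r^2/2}\operatorname{vol}\{\rho_{\mathbf f}<r\}\,dr$ gives
$$\int e^\Phi d\nu=\ell+\sqrt{2\pi}-\mathcal O.\tag{9}$$
The same formula applies to $\boldsymbol\gamma$, whose overlap vanishes for $r\le c/\sigma$. So $\int(e^\Phi-1)d\nu=\varepsilon\Lambda-\mathcal O$, up to a negligible term.

It remains to bound $\mathcal E$ from below. We always have $\mathcal E\ge-\int(1-w)d\nu\ge-C$. If $\mathbf f$ leaves $\{\rho_0\le\frac12\ln(1/\sigma)\}$, Lemma 4.2 gives $\mathcal K\ge c\ln(1/\sigma)$, and so $\mathcal E\ge-o(\mathcal K)$.

Otherwise, for each $z\in[0,\Lambda]$, the curve passes through a point $(z,h)$ with $\|h\|\le\frac12\ln(1/\sigma)$. Where $\mathbf k(z)=0$, (6) shows that the integral of $(e^\Phi-1)\nu$ over the slice of $\mathcal U$ at $z$ is nonnegative, up to a negligible term. Where $\mathbf k(z)\neq0$, the factor $1-w$ is negligible. So the negative part of $\mathcal E$ is negligible. With (7) and (8), this proves the inequality.

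Under the additional assumption, the caps do not contribute, so (7) is an equality. Moreover $\mathcal E$ is negligible, since $1-w$ is negligible wherever $\Phi\ne0$. □

### 4.3 Proof of Lemma 2.3

Fix $\eta\in(0,1)$ and $P\in\mathcal P_d$. Let $\chi:[0,\Lambda]\to[0,1]$ vanish within $3\sigma^{-1/2}$ of the ends and equal $1$ beyond $4\sigma^{-1/2}$ from them, with two bounded derivatives. Consider the curve
$$\mathbf f(z)=\boldsymbol\gamma(z)+N(z)h(z),\qquad h(z)=\theta(1+\eta)b\,\chi(z)\,P\Big(\frac z{(1+\eta)a}\Big).$$
Uniformly in $\theta\in[1/2,2]$, its length is
$$\int_0^\Lambda\sqrt{(1-\langle\mathbf k,h\rangle)^2+\|h'\|^2}\,dz=\Lambda\big(1+\theta^2\varepsilon+o(\varepsilon)\big).$$
We may thus choose $\theta=1+o(1)$ so that the length is exactly $\ell$. Then
$$\|\mathbf f'\|=1+o(1),\qquad\|\mathbf f''\|\le\frac{1+o(1)}{(1+\eta)R}.$$

Let $r\le(1+\eta/2)R$ and $\mathbf x\in\mathbb R^d$. The interval $\{z:\|\mathbf x-\boldsymbol\gamma(z)\|\le r+1\}$ contains every $z$ with $\|\mathbf x-\mathbf f(z)\|<r$. On this interval, $\|\mathbf x-\mathbf f\|^2$ has second derivative
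$$2\|\mathbf f'\|^2-2\langle\mathbf x-\mathbf f,\mathbf f''\rangle>0.$$
By Lemma 2.1 (i), $\mathcal O_r=0$.

For $R\le r\le c/\sigma$, the tube of radius $r$ around $\mathbf f$ contains the tube of radius $r-Cb$ around $\boldsymbol\gamma$. Therefore
$$\mathcal O_r\le\varepsilon\Lambda+C\Lambda b/r+Cb\le C'\varepsilon\Lambda.$$
Larger radii contribute negligibly. Altogether,
$$\mathcal O\le C\varepsilon\Lambda R^{d}\varepsilon^{(1+\eta/2)^2}+o(\Lambda b^2)=o(\Lambda b^2).$$

Now fix $y$ and let $\mathbf x$ have coordinates $(z,y)$. The derivative of $\|\mathbf x-\mathbf f\|^2$ at $z$ is $-2\langle y-h,h'\rangle=O(\sqrt\varepsilon)$. Its second derivative is at least $1$ on the above interval with $r=\|y\|+1$. Hence $\Phi=\langle y,h(z)\rangle+O(\varepsilon)$, uniformly in $z$.

We also have $|\Phi|\le Cb(1+\rho_0)$ everywhere. Since $\varepsilon=o(b)$, dominated convergence gives
$$\mathcal K=\frac12\int_0^\Lambda\|h\|^2+o(\Lambda b^2)=\Big(\frac{(1+\eta)^2c_d}2+o(1)\Big)\Lambda b^2.$$
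The equality case of Lemma 2.2 applies, and $\eta$ is arbitrary. □

### 4.4 Proof of Lemma 2.4

By Lemma 4.2, $\max\rho_0(\mathbf f)=o(1/\sigma)$, so the coordinates are defined. We have $z(0)=0$, $z(\ell)=\Lambda$, $h(0)=h(\ell)=0$, and
$$\mathbf f'=\alpha T+Nh',\qquad\alpha=z'(1-\langle\mathbf k,h\rangle),\qquad\alpha^2+\|h'\|^2=1.$$
In particular, $z'=(1+o(1))\alpha$ uniformly.

**Step 1: exceptional times.** For $\delta\in(0,1/2)$, let
$$\mathcal B_\delta=\{t:\ \rho_0(\mathbf f(t))\ge\delta\ \text{ or }\ \alpha(t)\le1-\delta\}.$$
We claim that
$$|\mathcal B_\delta|\le C_\delta\Lambda b^2=o(\varepsilon\Lambda).\tag{10}$$

Choose $r\in[100/\delta,100/\delta+1]$ with $\mathcal O_r\le C_\delta\mathcal O$. Let $S$ be the set of points of $\mathbf f$ with $\rho_0\ge\delta/100$. Form $S'$ by adding to $S$ all points with $\rho_0\le1$ whose abscissa is within $1$ of that of a point of $S$. By Lemma 4.2, $S'$ is covered by $C_\delta\mathcal K$ unit balls. By Lemma 2.1 (ii), the time spent in $S'$ is at most $C_\delta\Lambda b^2$.

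Suppose now that $\mathbf f(t)\notin S'$. If $z(t)\ge1$, choose $s<t$ with $z(s)=z(t)-1$. Otherwise, choose $s>t$ with $z(s)=z(t)+1$. In both cases $\mathbf f(s)\notin S$, so the chord $\mathbf v$ is within $3\delta/100$ of $T(z(t))$. Lemma 2.1 (iii) with $\eta=1/2$ gives
$$\operatorname{dist}(T,\mathbb R_+\mathbf f'(t))\le\delta/20+2e(t).$$
If $\alpha(t)\le1-\delta$, the left side is at least $\delta$, so $e(t)\ge\delta/4$. Chebyshev's inequality proves (10). It follows that $\int|z'-1|=o(\ell)$.

**Step 2: offset and slope.** Write $\mathcal B=\mathcal B_{1/4}$, and let $\tilde h$ be the projection of $h$ on the closed unit ball. Put
$$\bar h(x)=\sup\{\|h(t)\|:\ z(t)=x,\ \|h(t)\|\le1\},\qquad\sup\emptyset=0.$$
For $\|h\|\le1$, (6) gives $\Phi\ge\|h\|/2$ on the set $\{\|y\|\le2,\ \langle y,h\rangle\ge\|h\|\}$. Hence $\int_0^\Lambda\bar h^2\le C\mathcal K$.

We have $z'\ge1/2$ outside $\mathcal B$ and $|z'|\le2$ everywhere. Therefore
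$$\int_0^\ell\|\tilde h\|^2\le2\int_0^\ell\bar h(z(t))^2z'(t)\,dt+5|\mathcal B|=2\int_0^\Lambda\bar h^2+5|\mathcal B|\le C\Lambda b^2.$$
Consequently,
$$\int_0^\ell(1-\alpha)=\varepsilon\Lambda+\int_0^\ell z'\langle\mathbf k,h\rangle=\varepsilon\Lambda+O(\sigma b\Lambda+|\mathcal B|)=(1+o(1))\varepsilon\Lambda.$$
Outside $\mathcal B_\delta$, we have $\|\tilde h'\|^2=(1+\alpha)(1-\alpha)$ with $2-\delta\le1+\alpha\le2$. As $\delta$ is arbitrary, (10) gives $\int\|\tilde h'\|^2\sim2\varepsilon\Lambda$.

The stationary process $U(\tau)=\tilde h(t_0+a\tau)/b$ thus satisfies
$$\mathbb E\|U(0)\|^2\le C,\qquad\mathbb E\|U'(0)\|^2\to1.\tag{11}$$

**Step 3: curvature.** For fixed $M$, define
$$Q_M(t)=\frac1b\sup_{s\in[0,\ell],\,|s-t|\le Ma}\Big(\|\tilde h(s)-\tilde h(t)-(s-t)\tilde h'(t)\|-\frac{(s-t)^2}{2R}\Big)_+.$$
We claim that
$$\mathbb E\,Q_M(t_0)^2\to0.\tag{12}$$

Fix $\eta,\delta\in(0,1/4)$. By the definition of $\mathcal O$, there is $r\in[(1-\eta)R-1,(1-\eta)R]$ with
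$$\mathcal O_r\le C\mathcal O\,e^{(1-\eta)^2R^2/2}\le C\Lambda b^2\varepsilon^{-(1-\eta)^2}=o(\varepsilon\Lambda).$$
This is where the value of $R$ is used. The corresponding function $e$ of Lemma 2.1 (iii) satisfies $\int e^2=o(\varepsilon\Lambda)$.

Since $Q_M\le2M/\sqrt{2\varepsilon}$, the set $\mathcal B_\delta$ contributes $o(1)$ to (12). Let $t\notin\mathcal B_\delta$ and $|s-t|\le Ma$. Then $\tilde h=h$ between $s$ and $t$, and
$$N(z(t))^\top(\mathbf f(s)-\mathbf f(t))=h(s)-h(t)+O(\sigma(s-t)^2).\tag{13}$$

The point of $\mathbb R_+\mathbf f'(t)$ nearest to the chord $\mathbf v$ is $\mu\mathbf f'(t)$, with $\mu=\langle\mathbf v,\mathbf f'(t)\rangle_+$. For $u\notin\mathcal B_\delta$ between $s$ and $t$, we have $1-\langle\mathbf f'(u),\mathbf f'(t)\rangle\le5\delta$. Integrating in $u$,
$$0\le|s-t|-\mu\le5\delta Ma+2aJ(t),\qquad J(t)=a^{-1}\big|\mathcal B_\delta\cap[t-Ma,t+Ma]\big|.$$
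Apply $N(z(t))^\top$ to $\mathbf v-\mu\mathbf f'(t)$, and use Lemma 2.1 (iii) and (13). This yields
$$Q_M(t)\le CM^2(\eta+\sigma R)+\frac{Me(t)+5\delta M\|\tilde h'(t)\|+2J(t)}{\sqrt{2\varepsilon}}.$$
Young's convolution inequality gives $\int J^2\le4M^2|\mathcal B_\delta|=o(\varepsilon\Lambda)$. The upper limit in (12) is therefore at most $C(M^2\eta+M\delta)^2$. Letting $\eta,\delta\to0$ proves (12).

**Step 4: the limit.** By (11) and stationarity, $(U,U'(0))$ is tight in $C(\mathbb R,\mathbb R^{d-1})\times\mathbb R^{d-1}$. Let $(H,V)$ be a limit in law along a subsequence. The process $H$ is stationary. By (10), replacing $\tilde h$ by $h$ does not change it.

By (12), almost surely,
$$\|H(\tau)-H(0)-\tau V\|\le\tau^2/2\quad\text{for all }\tau.$$
Hence $V=H'(0)$. By stationarity and continuity,
$$\|H(s+\tau)-2H(s)+H(s-\tau)\|\le\tau^2\quad\text{for all }s,\tau.$$
It follows that $H$ is differentiable and $H'$ is 1-Lipschitz.

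Choose the sign so that $t_0\pm Ma\in[0,\ell]$. The definition of $Q_M$ gives
$$\Big(\|U'(0)\|-\frac M2\Big)_+\le\frac{\|U(0)\|+\|U(\pm M)\|+Q_M(t_0)}M.$$
The mean square of the right side has upper limit at most $C/M^2$. So $\|U'(0)\|^2$ is uniformly integrable along the subsequence, and (11) gives $\mathbb E\|V\|^2=1$. This proves (3).

**Step 5: lower bound for $\mathcal K$.** For $x\in[0,\Lambda]$, let $t^*(x)$ be the first time at which $z(t)=x$, and put $h^*(x)=h(t^*(x))$. Let $Z$ be uniform on $[0,\Lambda]$. For every Borel set $A$,
$$\mathbb P(t^*(Z)\in A)\le|z(A)|/\Lambda\le(1+o(1))|A|/\ell.\tag{14}$$
The laws of $t^*(Z)$ and $t_0$ are thus at total variation distance $o(1)$. In particular, $h^*(Z)/b\to H(0)$ in law.

Call the slice of $\mathcal U$ at $x$ *good* if $t^*(x)\notin\mathcal B$. The abscissae of the other slices have measure at most $2|\mathcal B|$. On a good slice, set $\Phi_0=\langle y,h^*\rangle-\|h^*\|^2/2$, so that $\Phi_0\le\Phi$ by (6).

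Up to negligible terms, the integral of $e^{\Phi_0}\nu$ over a good slice is $1-\langle\mathbf k,h^*\rangle$, and the caps contribute at least $\sqrt{2\pi}$ to (9). Using (14) and Step 2, we obtain
$$0\le\int_{\text{good slices}}(e^\Phi-e^{\Phi_0})\,d\nu\le\varepsilon\Lambda+2|\mathcal B|+C\sigma b\Lambda+o(\Lambda b^2)=o(b\Lambda).$$

Let $Y$ be an independent standard Gaussian vector of $\mathbb R^{d-1}$. Since $\Phi-\Phi_0\le e^{-\Phi_0}(e^\Phi-e^{\Phi_0})$, the variable $(\Phi-\Phi_0)(Z,Y)/b$ tends to $0$ in probability. Therefore
$$\psi(\Phi(Z,Y))/b^2\to\tfrac12\langle Y,H(0)\rangle^2\quad\text{in law}.$$
At $(Z,Y)$, the weight $w$ and the volume factor tend to $1$ in probability. Fatou's lemma gives $\liminf\mathcal K/(\Lambda b^2)\ge\frac12\mathbb E\|H(0)\|^2$. □

### 4.5 Proof of Lemma 2.5

We may assume that $\mathbb E\|H(0)\|^2<\infty$. Integrate by parts on $[0,1]$. The boundary terms cancel in expectation, so
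$$1=-\mathbb E\int_0^1\langle H,H''\rangle\le\mathbb E\|H(0)\|\le\big(\mathbb E\|H(0)\|^2\big)^{1/2}.$$
Equality forces $\|H\|\equiv1$ and $H''=-H$. Then $H(\tau)=u\cos\tau+v\sin\tau$ with $u,v$ orthonormal. This settles the case $d\ge3$.

For $d=2$, the process is scalar. Put
$$\mathcal L=H^2-\tfrac{12}5H'^2+\tfrac65,\qquad\text{so that}\quad\mathbb E\mathcal L(0)=\mathbb EH(0)^2-\tfrac65.$$
By Poincaré recurrence, $H$ is almost surely not strictly monotone on any half-line. So every component $I$ of $\{H'\ne0\}$ is bounded.

Write $H(I)=(\bar x-m^2/2,\bar x+m^2/2)$ with $m>0$. The derivative $H'$ vanishes at both ends of $I$, and $|H''|\le1$. Hence the speed $|H'|$ at level $x$ is at most
$$v(x)=\sqrt{m^2-2|x-\bar x|}.$$
Changing variables, we get
$$\int_I\mathcal L=\int_{H(I)}\Big(\frac{x^2+6/5}{|H'|}-\frac{12}5|H'|\Big)dx\ge\int_{H(I)}\Big(\frac{x^2+6/5}{v}-\frac{12}5v\Big)dx.$$
The speed $v$ corresponds to unit acceleration during a time $m$, followed by unit deceleration during a time $m$. Along this motion, the time averages of $x^2$ and $v^2$ are $\bar x^2+2m^4/15$ and $m^2/3$. Thus
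$$\int_I\mathcal L\ge2m\Big(\bar x^2+\frac2{15}(m^2-3)^2\Big)\ge0.$$

Let $\bar{\mathcal L}(\tau)$ be the average of $\mathcal L$ over the component containing $\tau$. If $H'(\tau)=0$, set $\bar{\mathcal L}(\tau)=\mathcal L(\tau)$, which is at least $6/5$. Stationarity and Fubini's theorem give $\mathbb E\mathcal L(0)=\mathbb E\bar{\mathcal L}(0)\ge0$. This is the desired inequality.

In case of equality, $\bar{\mathcal L}=0$ almost everywhere, almost surely. Then $\{H'=0\}$ is a null set, and every component has $\bar x=0$, $m=\sqrt3$ and $|H'|=v$. The components have length $2\sqrt3$ and tile the line, so $H$ is a translate of $W$. □

### 4.6 Proof of Theorem 2.1

Note that $b^2=8\varepsilon^2\ln(1/\varepsilon)$. By Lemma 2.3, a curve as in the statement satisfies $\mathcal D\le(c_d/2+o(1))\Lambda b^2$. By Lemma 2.2, it satisfies the assumption of Lemma 2.4. For every subsequential limit $H$, Lemma 2.5 then gives
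$$c_d\le\mathbb E\|H(0)\|^2\le\liminf\frac{2\mathcal K}{\Lambda b^2}\le\liminf\frac{2\mathcal D}{\Lambda b^2}\le\limsup\frac{2\mathcal D}{\Lambda b^2}\le c_d.$$
So $2\mathcal D/\Lambda\sim c_db^2$, which is (4).

Moreover, every subsequential limit belongs to $\mathcal P_d$ almost surely. Hence the uniform distance on $[-M,M]$ from $h(t_0+a\,\cdot)/b$ to $\mathcal P_d$ tends to $0$ in probability. Together with $\int|z'-1|=o(\ell)$, this proves (i).

For (ii), fix $\tau>0$ and put $s=a\tau$. The total variation of $\mathbf f'$ is at least
$$s^{-2}\int_s^{\ell-s}\|\mathbf f(t+s)-2\mathbf f(t)+\mathbf f(t-s)\|\,dt.$$
By (13) and Fatou's lemma, along a convergent subsequence this is at least
$$\frac\ell R\Big(\frac{\mathbb E\|H(\tau)-2H(0)+H(-\tau)\|}{\tau^2}-o(1)\Big).$$
Since $H$ is stationary and belongs to $\mathcal P_d$, the fraction in parentheses tends to $1$ as $\tau\to0$. In the present units $\ell\sim L/\sigma$, and the turn is invariant under scaling. □

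### 4.7 Proof of Corollary 3.2

We use the original units. Parameterized at constant speed on $[0,1]$, the curves of $\mathcal F_\ell$ are $2L$-Lipschitz and start at $F$. Their metric entropy for the uniform norm at scale $u$ is therefore at most $C/u$. Moreover,
$$\rho_{\mathbf f}^2(\mathbf x)\le\|\mathbf x-F\|^2,\qquad|\rho_{\mathbf f_1}^2(\mathbf x)-\rho_{\mathbf f_2}^2(\mathbf x)|\le2\|\mathbf x-F\|\,\|\mathbf f_1-\mathbf f_2\|_\infty.$$
So the class $\{\rho_{\mathbf f}^2\}$ has an envelope bounded in $L^2$ and bracketing entropy at most $C/u$, uniformly in $\sigma\le1$.

The bracketing maximal inequality (van der Vaart and Wellner [18, Theorem 2.14.2]) bounds the expected supremum of the empirical process by the corresponding entropy integral, which is finite. Thus
$$\mathbb E\sup_{\mathcal F_\ell}|\Delta_n-\Delta|\le Cn^{-1/2}\le C\sigma^2\varepsilon^2.$$
By Markov's inequality, with probability tending to one, every minimizer of $\Delta_n$ attains $\min\Delta$ up to $R\sigma^2\varepsilon^2=o(\sigma^2\varepsilon^2\ln(1/\varepsilon))$. Theorem 2.1 applies to every sequence of curves with this property, and hence uniformly to all of them. □
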